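# Cube-Root Perceptrons for General Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated $p$-norm Perceptron of Wang, Hanashiro, Guha and Abernethy separates $n$ points of margin $\gamma$ using $O(\sqrt{(p-1)\log n}/\gamma)$ products with the data matrix. Recent algorithms need only $\tilde O(\gamma^{-2/3})$ products, but they rely on Euclidean or entropic structure. We obtain this exponent for every strongly convex regularizer. Specifically: a) for a regularizer of range $\Theta$ in any norm, a randomized, always correct Perceptron uses $\tilde O((\Theta/\gamma^2)^{1/3})$ products in expectation, which is $\tilde O(((p-1)/\gamma^2)^{1/3})$ for the $p$-norm problem; b) for every norm with a strongly convex square, the margin maximization rate improves from $O(1/T^2)$ to $\tilde O(1/T^3)$; c) randomness is necessary: for some norms with polylogarithmic $\Theta$, every deterministic algorithm needs $\tilde\Omega(1/\gamma)$ products.

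## 1 Introduction

We study how often an algorithm must access a data set to separate it by a hyperplane. Suppose the features have dual norm at most one, and the classifiers carry a $1$-strongly convex regularizer of range $\Theta$. The Perceptron and its mirror-descent variants stop after $O(\Theta/\gamma^2)$ updates (Novikoff, 1962; Gentile, 2001). Wang et al. (2022) explain the accelerated Perceptrons through optimistic online learning, which takes the square root of this number. They prove an $O(\sqrt{(p-1)\log n}/\gamma)$ bound for the $p$-norm problem and an $O(\log n/(\gamma T^2))$ rate for the Euclidean margin. Their $p$-norm argument uses only strong convexity, so it gives $O(\sqrt{\Theta\log n}/\gamma)$ for any regularizer.

Karmarkar, O'Carroll and Sidford (2026a) lowered the exponent to $2/3$ for the Euclidean ball and the simplex, using the local norms of those two regularizers. We ask whether strong convexity alone permits the same improvement. The answer depends on randomness.

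**Theorem 1 (informal).** *For every strongly convex regularizer, a randomized algorithm finds a separator with $\tilde O((\Theta/\gamma^2)^{1/3})$ matrix-vector products. For deterministic algorithms, the bound $\tilde O((\Theta/\gamma^2)^{1/2})$ cannot be improved in general, even when $\Theta$ is polylogarithmic.*

The formal results are as follows.

- *General regularizers.* Theorem 2 solves the margin game to duality gap $\epsilon$ with $\tilde O((\Theta/\epsilon^2)^{1/3})$ products. It assumes no smoothness or coordinate structure.
- *Margin maximization.* Theorem 3 gives the rate $\tilde O(\beta/(\gamma T^3))$ whenever $\frac\beta2\|\cdot\|^2$ is $1$-strongly convex. The $p$-norm problem has $\beta=p-1$.
- *Deterministic methods.* Theorem 4 separates randomized from deterministic algorithms by a polynomial factor.

These are bounds on accesses to the data. We make no claim about the arithmetic between accesses.

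## 2 Related Work

**Accelerated Perceptrons and margins.** Wang et al. (2023) extend the $O(1/T^2)$ margin rate to general norms with strongly convex squares. For such norms, this and the bounds above are the best earlier dimension-free results we know.

**Matrix-vector complexity.** The closest upper bounds are those of Karmarkar et al. (2026a,b). The second paper treats the Euclidean case by reusing random subspace embeddings. Thus the exponent $2/3$ is already known for the Euclidean ball and the simplex. Kornowski and Shamir (2024) prove deterministic $\tilde\Omega(\epsilon^{-2/3})$ lower bounds for $\ell_p$ balls, and we borrow their telescoping matrix. Wu and Fang (2026) prove a randomized $\tilde\Omega(\epsilon^{-2/3})$ bound for the duality gap in ball-simplex games. Hence the exponent in Theorem 2 is optimal.

**Algorithmic ingredients.** Our outer loop combines the proximal method of multipliers (Rockafellar, 1976) with width reduction in the spirit of Christiano et al. (2011). Its running-maximum potential is modeled on pathwise proofs of Doob's inequality. The inner step is a gradient-corrected subsampled minimization (Shamir et al., 2014), which we analyze by leave-one-out stability (Bousquet and Elisseeff, 2002). Reusing samples across accurately solved subproblems is an idea of Jin et al. (2025). We implement it by randomly shifted rounding, as in Saks and Zhou (1999).

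**Regularizers from martingales.** Our hard norm is a relative of the James tree norm. We bound its martingales by chaining and obtain a regularizer by the method of Pisier (1975); see also Srebro et al. (2011).

## 3 Preliminaries

**Notation.** The matrix $A\in\mathbb R^{n\times d}$, $n\ge2$, has rows $a_i^\top$, where $a_i$ is the $i$-th feature vector times its label. We write $\|\cdot\|$ for a norm, $\|\cdot\|_*$ for its dual, $\Delta^n$ for the simplex and $D_\phi$ for the Bregman divergence of $\phi$.

**Assumption 1.** *All rows satisfy $\|a_i\|_*\le1$. The set $\mathcal W$ is a compact convex subset of the unit ball of $\|\cdot\|$. The regularizer $\psi:\mathcal W\to[0,\Theta]$, where $\Theta\ge1/2$, is lower semicontinuous and $1$-strongly convex with respect to $\|\cdot\|$.*

For $w\in\mathcal W$ and $\mathbf p\in\Delta^n$, define
$$\gamma(w)=\min_i a_i^\top w,\qquad \gamma=\max_{w\in\mathcal W}\gamma(w),\qquad \sigma(\mathbf p)=\max_{w\in\mathcal W}\mathbf p^\top Aw .$$
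Then $-1\le\gamma(w)\le\gamma\le\sigma(\mathbf p)\le1$. A *separator* is a vector $w$ with $\gamma(w)>0$.

**Access model.** The algorithm knows $\mathcal W$ and $\psi$. It learns about $A$ only through *products* $Aw$ and $A^\top\alpha$. Reading a row costs one product.

**The regularized leader.** If $w_0$ minimizes a $1$-strongly convex function $\Psi$ on $\mathcal W$, then
$$\Psi(w)\ge\Psi(w_0)+\tfrac12\|w-w_0\|^2 .\tag{1}$$
Fix a level $b$. For $\alpha\in\mathbb R^n_+$, let
$$\Gamma(\alpha)=\Theta+\max_{w\in\mathcal W}\{\alpha^\top(Aw-b\mathbf 1)-\psi(w)\},$$
and let $z(\alpha)$ be the maximizer. The function $\Gamma$ is convex. If $\Gamma(\alpha)<0$, then $\psi\le\Theta$ implies $\alpha\ne0$ and $\sigma(\alpha/\|\alpha\|_1)<b$. By (1),
$$\Gamma(\alpha')\le\Gamma(\alpha)+(\alpha'-\alpha)^\top(Az(\alpha')-b\mathbf 1)-\tfrac12\|z(\alpha')-z(\alpha)\|^2.\tag{2}$$
Adding the same inequality with $\alpha$ and $\alpha'$ exchanged gives
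$$\|z(\alpha')-z(\alpha)\|\le\|\alpha'-\alpha\|_1.\tag{3}$$

## 4 A Randomized Perceptron for Any Regularizer

We first test a single margin level, then implement the test with few products, and finally search over levels. Proofs are in Appendix A.

### 4.1 Testing a margin level

Algorithm 1 is a two-player dynamic. The classifier follows the regularized leader. The data player records the cumulative margin deficit $s_i$ of each example. It charges a squared hinge loss whose weight grows when that deficit reaches a new record. Large violations are removed by ordinary Perceptron updates.

> **Algorithm 1: level test**
>
> **Input:** level $b$, tolerance $\epsilon$, vector $\alpha\in\mathbb R^n_+$, and $\eta\ge\max\{\Gamma(\alpha),\epsilon^2\}$.
>
> **Initialization:** $s=h=0\in\mathbb R^n$, $\tau=0$, and
> $$N=\big\lceil(\eta\log_2^2(6n)/\epsilon^2)^{1/3}\big\rceil,\qquad\rho=\sqrt{\eta/N},\qquad\delta=\rho/(18N^{3/2}).$$
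> **While** $\Gamma(\alpha)\ge0$ and $\tau<N$, play a round:
>
> 1. Let $z=z(\alpha)$. If $a_i^\top z<b-\rho/2$ for some $i$, add $\rho/2$ to $\alpha_i$ for the first such $i$ and end the round.
> 2. Let $m_i=2^{h_i}/n$ and $\phi_i(t)=\eta m_i\big(s_i-h_i+(b-t)/\rho\big)_+^2$.
> 3. Obtain $x\in\mathbb R^n$ with $\|x-Aw^\circ\|_\infty\le\delta$, where $w^\circ$ minimizes
> $$P(w)=\psi(w)-\alpha^\top Aw+\textstyle\sum_i\phi_i(a_i^\top w)\quad\text{over }\mathcal W.$$
> 4. Set $\lambda_i=-\phi_i'(x_i)\ge0$, $w=z(\alpha+\lambda)$ and $\theta=\rho/\max\{\rho,\,b-\gamma(w)\}$.
> 5. Update $\alpha\leftarrow\alpha+\theta\lambda$, $\tau\leftarrow\tau+\theta$ and $s\leftarrow s+\theta(b\mathbf 1-Aw)/\rho$. Then set $h_i\leftarrow\max\{h_i,s_i-1\}$.
>
> **Output:** $\mathbf p=\alpha/\|\alpha\|_1$ if $\Gamma(\alpha)<0$. Otherwise, the $\theta$-weighted average $\bar w$ of the vectors from Step 4.

**Proposition 1.** *For any admissible choices in Step 3, Algorithm 1 stops within $26N$ rounds. Its output satisfies $\sigma(\mathbf p)<b$ or $\gamma(\bar w)\ge b-\epsilon$. The weights $m_i=2^{h_i}/n$ never decrease, and $\sum_i m_i\le3$ at the start of every round.*

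### 4.2 Reusing one sample of rows

The derivative of $\phi_i$ is Lipschitz with constant $L_i=2Nm_i$. Given $w\in\mathcal W$, put
$$f_i(v)=D_{\phi_i}(a_i^\top v,a_i^\top w),\qquad\pi_i=\min\{1,12L_i\}.$$
Draw independent Bernoulli variables $\chi_i$ with means $\pi_i$. The *sampled step* from $w$ returns the minimizer $\hat w$ over $\mathcal W$ of
$$\hat P=\Big(P-\sum_i f_i\Big)+\sum_i\frac{\chi_i}{\pi_i}f_i .\tag{4}$$
The bracket is $\psi$ plus an affine function, which takes two products to compute. The other term involves only the sampled rows.

**Lemma 1.** $\ \mathbb E\,P(\hat w)-P(w^\circ)\le\frac12\big(P(w)-P(w^\circ)\big)$.

Fresh samples in every round could require order $N^2$ rows. We therefore reuse the same random numbers. Since the weights only grow, the samples are nested. Rounding the solution keeps the state of Algorithm 1 from depending on them.

**Proposition 2.** *A randomized implementation of Algorithm 1 always returns $\mathbf p$ with $\sigma(\mathbf p)<b$ or $\bar w$ with $\gamma(\bar w)\ge b-\epsilon$. It uses $O(N\log(nN))$ products in expectation.*

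### 4.3 The main guarantee

Start from any $w\in\mathcal W$ and $\mathbf p\in\Delta^n$. With $g=\sigma(\mathbf p)-\gamma(w)$, test the level $b=\sigma(\mathbf p)-g/3$ at tolerance $g/3$. Replace $w$ or $\mathbf p$ by the output, and repeat.

**Theorem 2.** *Under Assumption 1 and for $0<\epsilon\le1$, this procedure finds $w,\mathbf p$ with $\sigma(\mathbf p)-\gamma(w)\le\epsilon$ after an expected*
$$O\!\left(\Big(\frac{\Theta\log^2n}{\epsilon^2}\Big)^{1/3}\log\frac{2n\Theta}{\epsilon}\right)$$
*products. If $\gamma>0$, it finds a separator within this bound at $\epsilon=\gamma$, without knowing $\gamma$.*

## 5 Margin Maximization and Lower Bounds

The proofs for this section are in Appendix B.

### 5.1 Margin maximization and the $p$-norm Perceptron

When the regularizer is a squared norm, each test can be warm-started from the current distribution $\mathbf p$.

**Theorem 3.** *Let $\mathcal W$ be the unit ball, let $\|a_i\|_*\le1$ for all $i$, and suppose $\frac\beta2\|\cdot\|^2$ is $1$-strongly convex. For $0<\epsilon<\gamma$, a randomized algorithm that does not know $\gamma$ finds $w$ with $\gamma(w)/\|w\|\ge\gamma-\epsilon$ after an expected*
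$$O\!\left(\Big(\frac{\beta\log^2n}{\gamma\epsilon}\Big)^{1/3}\log\frac{n\beta}{\gamma\epsilon}\right)$$
*products.*

**Remark.** This is the rate $\tilde O(\beta/(\gamma T^3))$ in the number $T$ of products. If $\|a_i\|_p\le1$ with $2\le p<\infty$, the dual $\ell_q$ norm has $\beta=1/(q-1)=p-1$ (Ball et al., 1994). Taking $\epsilon=\gamma/2$ solves the $p$-norm Perceptron problem with $\tilde O(((p-1)/\gamma^2)^{1/3})$ products.

### 5.2 Deterministic methods cannot match these rates

**Theorem 4.** *Let $N=2^K\ge2$ and $n=4N$. In each setting below, every deterministic algorithm making fewer than $N$ products fails to output a separator for some matrix with $n$ rows of dual norm at most one and the stated margin.*

*(a) A norm depending only on $N$, whose unit ball has a $1$-strongly convex regularizer of range $\Theta=O(\log^3N)$, and $\gamma\ge1/(8N\sqrt{2\log n})$.*

*(b) The $p$-norm problem with $p=N\log(2N^2)$, and $\gamma\ge1/(8e\sqrt{2N\log n})$.*

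**Remark.** In both settings the optimistic Perceptron uses $\tilde O(N)$ products, so it is optimal among deterministic methods up to logarithms. Theorem 2 uses $\tilde O(N^{2/3})$. The dimension of these instances is exponential in $N\log N$.

## 6 Conclusion

Up to logarithms, strong convexity alone yields the square root of the Perceptron bound for deterministic algorithms and the cube root for randomized ones. We leave open the best logarithmic factors, and the question of exactly which norms admit the cube root deterministically.

## Appendix A. Proofs for Section 4

### A.1 Proof of Proposition 1

The weights never decrease, and $s_i\le h_i+1$ between rounds. Define
$$U=\sum_i m_i\big(1+(s_i-h_i)_+^2\big),\qquad\Phi=\Gamma(\alpha)+\eta U .$$
Call a round *corrective* if it ends in Step 1 or has $\theta<1$. Let $k$ count the corrective rounds so far. We prove by induction that
$$\Phi\le2\eta+\tau\rho^2/2-k\rho^2/8.\tag{5}$$
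This holds initially, since $U=1$. We always have $\tau\le N+1\le2N$, so (5) gives $\Phi\le3\eta-k\rho^2/8$. Consequently,
$$\Gamma(\alpha)\ge0\quad\Longrightarrow\quad\sum_i m_i\le U\le3\ \text{ and }\ k\le24N.\tag{6}$$

*Rounds ending in Step 1.* Here $U$ is unchanged. If the leader moves by distance $r$, then (2) bounds the change in $\Gamma$ by
$$\frac\rho2\Big(-\frac\rho2+r\Big)-\frac{r^2}2\le-\frac{\rho^2}8 .$$

*Other rounds.* Convexity of $\Gamma$ and (2) give
$$\Gamma(\alpha+\theta\lambda)-\Gamma(\alpha)\le\theta\lambda^\top(Aw-b\mathbf 1)-\tfrac\theta2\|w-z\|^2.\tag{7}$$
Put $t_i=a_i^\top w$. With $h$ held fixed, updating $s$ changes $\eta U$ by
$$
\begin{aligned}
\sum_i\big[\phi_i(b+\theta(t_i-b))-\phi_i(b)\big]&\le\theta\sum_i[\phi_i(t_i)-\phi_i(b)]\\
&\le-\theta\lambda^\top(Aw-b\mathbf 1)+\theta\sum_i\tfrac{L_i}2(t_i-x_i)^2 .
\end{aligned}\tag{8}
$$
The last line expands at $x_i$, using smoothness for $\phi_i(t_i)$ and convexity for $\phi_i(b)$.

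Updating $h$ does not increase $U$. Indeed, the choice of $\theta$ lets each $s_i$ rise by at most one. So if $h_i$ changes, then $s_i-h_i=1+y$ with $0<y\le1$. The $i$-th term of $U$ goes from $m_i(1+(1+y)^2)$ to $2m_i2^y\le m_i(2+2y)$.

Next we bound the error term in (8). First-order optimality gives $w^\circ=z(\alpha+\lambda^\circ)$, where $\lambda_i^\circ=-\phi_i'(a_i^\top w^\circ)$. By (6), $\sum_iL_i\le6N$. Thus (3) yields $\|w-w^\circ\|\le6N\delta$, and so $|t_i-x_i|\le7N\delta$. Therefore
$$\sum_i\tfrac{L_i}2(t_i-x_i)^2\le147N^3\delta^2\le\rho^2/2 .$$
Adding (7) and (8) shows that $\Phi$ rises by at most $\theta\rho^2/2-\frac\theta2\|w-z\|^2$.

If $\theta<1$, then $v=b-\gamma(w)>\rho$ and $\theta=\rho/v$. Since $\gamma(z)\ge b-\rho/2$, we have $\|w-z\|\ge v-\rho/2\ge v/2$. Hence $\frac\theta2\|w-z\|^2\ge\rho v/8\ge\rho^2/8$. This proves (5).

By (6), at most $24N$ corrective rounds precede any round. Each non-corrective round adds one to $\tau$. So there are at most $25N+1\le26N$ rounds.

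If $\mathbf p$ is returned, then $\sigma(\mathbf p)<b$ by Section 3. Otherwise $\tau\ge N$ and (6) applies, so $s_i\le h_i+1\le\log_2(6n)$. Finally,
$$b-a_i^\top\bar w=\rho s_i/\tau\le\rho\log_2(6n)/N\le\epsilon.\qquad\blacksquare$$

### A.2 Proof of Lemma 1

Since $\mathbb E\hat P(\hat w)\le\mathbb E\hat P(w^\circ)=P(w^\circ)$,
$$\mathbb E P(\hat w)-P(w^\circ)\le\sum_i\mathbb E\big[(1-\chi_i/\pi_i)f_i(\hat w)\big].\tag{9}$$
Terms with $\pi_i=1$ vanish. Fix any other $i$ and condition on $(\chi_j)_{j\ne i}$. Let $w^0$ and $w^1$ be the minimizers of (4) for $\chi_i=0$ and $\chi_i=1$. The conditional value of the $i$-th term is $(1-\pi_i)(f_i(w^0)-f_i(w^1))$.

Write $\kappa_i(v)=|\phi_i'(a_i^\top v)-\phi_i'(a_i^\top w)|$. Applying (1) to both minimizations, and then using convexity of $f_i$, gives
$$\pi_i\|w^0-w^1\|^2\le f_i(w^0)-f_i(w^1)\le\kappa_i(w^0)\|w^0-w^1\| .$$
Thus $f_i(w^0)-f_i(w^1)\le\kappa_i(w^0)^2/\pi_i$. The event $\chi_i=0$ has probability $1-\pi_i$, and on it $\hat w=w^0$. So the $i$-th term of (9) is at most $\mathbb E\kappa_i(\hat w)^2/(12L_i)$.

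Let $D_i(v)=D_{\phi_i}(a_i^\top v,a_i^\top w^\circ)$. The standard inequality $|\phi_i'(t)-\phi_i'(t')|^2\le2L_iD_{\phi_i}(t,t')$ gives
$$\kappa_i(\hat w)^2\le4L_i\big(D_i(\hat w)+D_i(w)\big).$$
Optimality of $w^\circ$ gives $\sum_iD_i(v)\le P(v)-P(w^\circ)$ for all $v\in\mathcal W$. Hence
$$\mathbb EP(\hat w)-P(w^\circ)\le\tfrac13\big(\mathbb EP(\hat w)-P(w^\circ)\big)+\tfrac13\big(P(w)-P(w^\circ)\big),$$
which rearranges to the claim. $\blacksquare$

### A.3 Proof of Proposition 2

Let $R=\lceil2\log_2(nN^3)\rceil+26$. Draw independent uniform variables $\omega_{r,i}\in[0,1]$, for $r\le R$ and $i\le n$, once for the whole run.

Implement Step 3 of round $t$ as follows. Starting at $z$, take $R$ sampled steps, where step $r$ uses $\chi_i=\mathbf 1\{\omega_{r,i}\le\pi_i\}$. Store every row that is read. If $\tilde w$ is the result, return $x=\mathrm{rd}_t(A\tilde w)$. Here, coordinatewise,
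$$\mathrm{rd}_t(y)=\delta\big(\lfloor y/\delta-\xi_t\rfloor+\xi_t\big),$$
with a fresh uniform shift $\xi_t\in[0,1)$. Rounding moves a number by at most $\delta$. Two numbers $y,y'$ round differently with probability at most $|y-y'|/\delta$.

Consider also the *ideal run*, which uses $x=\mathrm{rd}_t(Aw^\circ)$ with the same shifts. It obeys Proposition 1. Its state in round $t$ depends only on $\xi_1,\dots,\xi_{t-1}$, so it is independent of $\omega$ and $\xi_t$.

*Agreement of the runs.* Apply the sampled solver to a state of the ideal run that reaches Step 3. The point $z$ minimizes $\psi(w)-\alpha^\top Aw$, and $\phi_i\ge0$. Therefore
$$P(z)-P(w^\circ)\le\sum_i\phi_i(a_i^\top z)\le3\eta(3/2)^2\le7\eta .$$
Lemma 1 and (1) give $\mathbb E\|\tilde w-w^\circ\|^2\le14\eta2^{-R}$. Consequently,
$$\Pr\big[\mathrm{rd}_t(A\tilde w)\ne\mathrm{rd}_t(Aw^\circ)\big]\le\frac{n\sqrt{14\eta}\,2^{-R/2}}{\delta}\le68nN^22^{-R/2}.$$
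Summed over $26N$ rounds, this is at most $1/4$. Outside these events, the real and ideal runs coincide by induction on $t$.

*Rows read.* Let $\bar m$ be the weights at the start of the last ideal round. They are independent of $\omega$, dominate all earlier weights, and sum to at most $3$. Along the ideal run, row $i$ is sampled only if $\omega_{r,i}\le24N\bar m_i$ for some $r$. The expected number of such rows is at most $72NR$. By Markov's inequality, it exceeds $288NR$ with probability at most $1/4$.

Abort a run that would exceed $26N$ rounds or $288NR$ rows. Check any output with one product, and restart with fresh randomness on failure. Each attempt costs $O(NR)$ products and succeeds with probability at least $1/2$. $\blacksquare$

### A.4 Proof of Theorem 2

Either outcome of a test reduces the gap from $g$ to at most $2g/3$. Run each test with $\alpha=0$ and $\eta=\Theta$. This is admissible because $\Gamma(0)\le\Theta$ and $(g/3)^2\le4/9<\Theta$.

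While $g\ge\epsilon$, Proposition 2 bounds the conditional expected cost of a test by
$$O\big((\Theta\log^2n/g^2)^{1/3}\log(2n\Theta/\epsilon)\big).$$
The gaps decrease geometrically, so these costs sum to the stated bound. For separation, stop once $\gamma(w)>0$. Until then $g\ge\gamma$. $\blacksquare$

## Appendix B. Proofs for Section 5

### B.1 Proof of Theorem 3

Take $\psi=\frac\beta2\|\cdot\|^2$ and $\Theta=\beta/2$. Strong convexity forces $\beta\ge1$. Write $\sigma=\sigma(\mathbf p)=\|A^\top\mathbf p\|_*\in[\gamma,1]$, and start each test at $\alpha=\beta\mathbf p/\sigma$. Then $\|A^\top\alpha\|_*=\beta$, so
$$\Gamma(\alpha)=\frac\beta2+\frac\beta2-\frac{b\beta}\sigma=\frac{\beta g}{3\sigma}.$$
Use this value as $\eta$. It satisfies $1\le\eta/(g/3)^2\le3\beta/(\gamma g)$. Summing the costs as in A.4 gives the bound. At termination $\gamma(w)\ge\gamma-\epsilon>0$ and $\|w\|\le1$, so normalizing $w$ cannot lower its margin. $\blacksquare$

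### B.2 The tree norm and its regularizer

Index the coordinates by the non-root nodes of the complete $2N^2$-ary tree of depth $N$. A *segment* $I$ is a nonempty set of consecutive such nodes on a root-to-leaf path. With $u(I)=\sum_{c\in I}u(c)$, define
$$\|u\|_*=\max\Big\{\max_I\frac{|u(I)|}{\sqrt{|I|}},\ \frac{\|u\|_2}{\sqrt N}\Big\}.$$
Let $\|\cdot\|$ be its dual. Note that $\|u\|_*\le\|u\|_2$.

A *dyadic martingale* is a finite sequence $M_t=\sum_{r\le t}\varepsilon_rg_r$, $0\le t\le S$. Here the $\varepsilon_r$ are independent uniform signs, and $g_r$ is *predictable*: it depends only on earlier signs. Put $V=\sum_t\|g_t\|_*^2$.

**Lemma 2.** *There is $\Theta=O(K^3)$ such that every dyadic martingale satisfies $\mathbb E\|M_S\|_*\le\frac12\mathbb EV+\Theta$.*

*Proof.* The tree has exponentially many segments. We describe each one using the few nodes where the martingale becomes large.

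*Active nodes.* Call $c$ *active at time $t$* if $|M_{r-1}(c)|+|g_r(c)|>1/N$ for some $r\le t$. This event is predictable. List the nodes that ever become active as $c_1,\dots,c_J$, in order of activation, breaking ties by a fixed rule. Doob's $L^2$ inequality gives
$$\mathbb EJ\le2N^2\sum_c\mathbb E\Big[\max_tM_t(c)^2+\sum_tg_t(c)^2\Big]\le10N^2\,\mathbb E\sum_t\|g_t\|_2^2\le10N^3\,\mathbb EV.$$

Fix a segment $I$ at depths $h+1,\dots,h+\ell$, and number its nodes $1,\dots,\ell$ from the top. Let $n_t$ be the position of its deepest node active at time $t$, or $0$ if there is none. Set $n_0=0$. The sequence $n_t$ is nondecreasing.

The first $n_t$ positions split into blocks $B_t^k$, for $0\le k\le\log_2\ell$. Block $B_t^k$ consists of the positions in
$$\big(\,2^{k+1}\lfloor n_t/2^{k+1}\rfloor,\ \ 2^k\lfloor n_t/2^k\rfloor\,\big],\tag{10}$$
and has $0$ or $2^k$ nodes. A node $c$ whose position exceeds $n_t$ is inactive at time $t$, so $|M_t(c)|\le1/N$. Applying this to each node at the last such time gives
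$$\Big|M_S(I)-\sum_k\sum_t\varepsilon_tg_t(B_t^k)\Big|\le\ell/N\le1.\tag{11}$$

*Encoding the blocks.* A *code* is a tuple $(\pm,h,\ell,k,C)$ with $0\le h<N$ and $1\le2^k\le\ell\le N$, where $C$ is a set of at most $\mu=\ell/2^k$ positive integers.

A code defines a predictable block $B_t$ as follows. Take the largest $j\in C$ such that $c_j$ exists and is active at time $t$. If there is none, or if $c_j$ has depth at most $h$, set $B_t=\emptyset$. Otherwise apply (10) to the path from depth $h+1$ down to $c_j$, with the length of that path in place of $n_t$.

Every sequence $(B_t^k)_t$ in (11) arises from a code with $C\subseteq\{1,\dots,J\}$. To see this, whenever $\lfloor n_t/2^k\rfloor$ increases, put into $C$ the list index of the node at position $n_t$. That node has just become active, and this happens at most $\mu$ times. Between these times, (10) does not change.

*A union bound.* For a code, let $Y=\pm\ell^{-1/2}\sum_t\varepsilon_tg_t(B_t)$. Its squared increments sum to at most $V/\mu$. Set $\kappa=1/(4(K+1))$. The inequality $\cosh y\le e^{y^2/2}$ gives
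$$\mathbb E\exp\big(\kappa\mu(Y-\kappa V/2)\big)\le1.$$
Let $Z$ be the sum of these exponentials over all codes, with weights $\prod_{j\in C}(j+1)^{-2}$. There are at most $2N^3$ choices of $(\pm,h,\ell,k)$, and $\prod_{j\ge1}(1+(j+1)^{-2})<2$. Hence $\mathbb EZ\le4N^3$.

A code with $C\subseteq\{1,\dots,J\}$ has weight at least $(1+J)^{-2\mu}$. As $\mu\ge1$, it satisfies
$$Y\le\kappa V/2+\kappa^{-1}\big[\log(1+Z)+2\log(1+J)\big].$$
Sum over the at most $K+1$ scales in (11) and apply Jensen's inequality:
$$\mathbb E\max_I\frac{|M_S(I)|}{\sqrt{|I|}}\le\frac{\mathbb EV}8+8(K+1)^2\log(1+\mathbb EV)+O(K^3)\le\frac{\mathbb EV}4+O(K^3).$$
The last step uses $a\log(1+y)\le y/8+a\log(8a)$ for $a\ge1$ and $y\ge0$. Finally,
$$\mathbb E\|M_S\|_2/\sqrt N\le\sqrt{\mathbb EV}\le1+\mathbb EV/4 .$$
Adding the two estimates proves the lemma. $\blacksquare$

We now build the regularizer. Define
$$G(\zeta)=\sup\mathbb E\big[\|\zeta+M_S\|_*-V/2\big],\qquad\psi(w)=\Theta+\sup_\zeta\{\zeta^\top w-G(\zeta)\},$$
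where the first supremum is over dyadic martingales. Lemma 2 gives $\|\zeta\|_*\le G(\zeta)\le\|\zeta\|_*+\Theta$. Thus $\psi$ is convex, lower semicontinuous, and takes values in $[0,\Theta]$ on the unit ball.

Prepending a step $\pm g$ to two martingales shows that
$$\tfrac12G(\zeta+g)+\tfrac12G(\zeta-g)\le G(\zeta)+\tfrac12\|g\|_*^2 .$$
Testing $\psi(w\pm v)$ at $\zeta\pm g$ therefore gives
$$\tfrac12\psi(w+v)+\tfrac12\psi(w-v)\ge\Theta+\zeta^\top w-G(\zeta)+g^\top v-\tfrac12\|g\|_*^2 .$$
The supremum of the right side over $\zeta$ and $g$ is $\psi(w)+\frac12\|v\|^2$. This is the midpoint form of $1$-strong convexity. It implies the usual form because $\psi$ is continuous along line segments in the ball.

### B.3 Proof of Theorem 4

We let the algorithm make $N-1$ queries $(\mathbf p_t,w_t)$, with arbitrary real entries, each answered by both $A^\top\mathbf p_t$ and $Aw_t$. Call its output $w_N$. We construct $A$ up to a fixed scale, which does not affect the argument.

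*The adversary.* Set $\nu=1/(2\sqrt{2N\log n})$, $v_0=\nu\mathbf 1$ and $v_N=0$, and let $c_0$ be the root. The matrix will be
$$A=\sum_{j=1}^N(v_{j-1}-v_j)u_j^\top .$$

After seeing $w_t$, for $t\le N$, restrict $w_1,\dots,w_t$ to the children of $c_{t-1}$. Let $\Pi$ be the orthogonal projector onto the span of these restrictions. Since $\operatorname{tr}\Pi\le N$, some child $c_t$ has $\|\Pi e_{c_t}\|_2^2\le1/(2N)$. Put
$$u_t=\frac{e_{c_t}-\Pi e_{c_t}}{1-\|\Pi e_{c_t}\|_2^2}.$$
Then $u_t$ is orthogonal to $w_1,\dots,w_t$. Also $u_t=e_{c_t}+r_t$, where $r_t$ is supported on the siblings of $c_t$ and $\|r_t\|_2^2\le1/N$.

After seeing $\mathbf p_t$, for $t<N$, let $v_t$ be an extreme point of
$$\{v\in[-1,1]^n:\ v\perp\mathbf 1,\mathbf p_1,\dots,\mathbf p_t,v_1,\dots,v_{t-1}\}.$$
There are at most $n/2$ equations, so at least $n/2$ entries of $v_t$ are $\pm1$. Hence $\tilde v_t=nv_t/(2\|v_t\|_2^2)$ lies in $[-1,1]^n$.

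With $\kappa=\sqrt{2\log n/N}$, choose the sign of $v_t$ to minimize $\sum_i\exp(-\kappa\sum_{j=1}^t\tilde v_j(i))$. Averaging over the two signs shows that this sum grows by a factor of at most $e^{\kappa^2/2}$ per step. Therefore
$$\sum_{j=1}^{N-1}\tilde v_j(i)\ge-\sqrt{2N\log n}\qquad\text{for all }i.\tag{12}$$

By the orthogonality conditions, terms with $j>t$ contribute nothing to $Aw_t$ or $A^\top\mathbf p_t$. So the adversary can answer every query consistently with the final matrix.

*The output fails.* By (12), $\mathbf p=\frac1n(\mathbf 1+2\nu\sum_{j=1}^{N-1}\tilde v_j)$ is a distribution. It satisfies $\mathbf p^\top v_j=\nu$ for $0\le j<N$. Hence $\mathbf p^\top Aw_N=\nu u_N^\top w_N=0$, and $w_N$ is not a separator.

*Part (a).* Row $i$ equals $\sum_jb_je_{c_j}+\sum_jb_jr_j$, where $b_j=v_{j-1}(i)-v_j(i)\in[-2,2]$. The segment sums of the first vector telescope, so they are at most $2$ in absolute value. Its Euclidean norm is at most $2\sqrt N$. The second vector has Euclidean norm at most $2$, since the $r_j$ have disjoint supports. Thus $A/4$ has rows of dual norm at most one.

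The vector $w^*=N^{-1/2}\sum_{j=1}^Ne_{c_j}$ has $\|w^*\|\le1$ and $Aw^*=\nu N^{-1/2}\mathbf 1$. So $A/4$ has margin at least $1/(8N\sqrt{2\log n})$. The regularizer is that of B.2.

*Part (b).* Let the columns of $B$ be the indicators of the $D=(2N^2)^N$ root-to-leaf paths. A path meets the support of $\sum_jb_jr_j$ in at most one node, so the entries of $AB$ lie in $[-4,4]$. Since $p=\log D$, the rows of $A'=AB/(4e)$ have $\ell_p$ norm at most one.

The column of $A'$ for the path $c_1,\dots,c_N$ equals $\nu\mathbf 1/(4e)$, which gives the stated margin. A product with $A'$ costs one product with $A$, and a separator $w$ for $A'$ yields the separator $Bw$ for $A$. The same adversary therefore applies. $\blacksquare$
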